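# Sharp central limit theorems for Markov chains with a given convergence rate in Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a Markov chain started at $x$ is within Wasserstein distance $\Lambda(x)r(n)$ of its invariant law $\pi$ after $n$ steps. A central limit theorem (CLT) for Lipschitz functions is known to hold from $\pi$-almost every starting point if $\Lambda\in L^2(\pi)$ and $\sum_n r(n)/\sqrt n<\infty$. We prove the functional CLT under a single weaker condition that balances the rate, the tail of $\Lambda$ and the growth of the function. For bounded functions it reads $\sum_n \min\{1,\Lambda r(n)\}/\sqrt n\in L^2(\pi)$, and we show that it is the exact threshold for every nonincreasing rate and every tail of $\Lambda$. For weak Feller chains with $\Lambda$ Lipschitz or bounded, the theorem holds from every starting point. The main tool is a maximal inequality that yields a projective criterion strictly weaker than that of Maxwell and Woodroofe. We apply the results to polynomial rates, contractive chains and a nonlinear autoregression.

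**Keywords:** Functional central limit theorem, Martingale approximation, Maximal inequality, Maxwell–Woodroofe condition, Subgeometric convergence.

## 1. Introduction

A convergence bound for a Markov chain becomes much more useful in simulation once it yields a CLT, since the CLT is what justifies standard errors. For bounds in total variation this step is well understood. They imply strong mixing, and Doukhan, Massart and Rio (1994) found the optimal balance between the mixing rate and the tail of the function being averaged. A Wasserstein bound
$$W_\psi(Q^n(x,\cdot),\pi)\le C\Lambda(x)r(n)\tag{1.1}$$
implies neither mixing nor irreducibility, and the corresponding balance is the subject of this paper.

Jin and Tan (2020, Theorem 9) proved a CLT for Lipschitz functions from $\pi$-almost every starting point. They assume that $\pi$ has a second moment and that $W_\psi(Q^n(x,\cdot),Q^n(y,\cdot))\le Cr(n)\psi(x,y)$ with $\sum_{k<n}r(k)=o(\sqrt n)$. Their Theorem 10 covers every starting point when the state space is compact and $r$ is summable. A later version of that paper (Jin, revised version, Theorem 3) is the closest result to ours. It gives the almost everywhere CLT under (1.1) when
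$$\Lambda\in L^2(\pi)\qquad\text{and}\qquad\sum_{n\ge1} r(n)/\sqrt n<\infty.\tag{1.2}$$
Brown (2026) obtains a stationary CLT from bounds in the bounded Lipschitz metric with $\Lambda\in L^1(\pi)$; among polynomial rates, his condition needs decay faster than $n^{-2}$. The general Wasserstein CLTs known to us that allow every starting point assume geometric, or at least summable, rates. See Komorowski and Walczuk (2012), Kulik (2018) and Borda (2021).

One may also insert (1.1) into a general criterion for stationary sequences. The two most relevant are those of Maxwell and Woodroofe (2000) and Dedecker and Rio (2000), neither of which implies the other (Durieu and Volný, 2008). Versions for almost every starting point are due to Cuny and Merlevède (2014) and Dedecker, Merlevède and Peligrad (2014). Optimality of the Maxwell–Woodroofe condition, in terms of $L^2$ norms of conditional expectations, was studied by Peligrad and Utev (2005) and Volný (2010).

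Our main results are Theorems 6 and 7. Let $g$ be a centered Lipschitz function with $|g|\le C\varphi(\Lambda)$, where $\varphi$ is nondecreasing and $\varphi(t)/t$ is nonincreasing. Theorem 6 gives the functional CLT under the condition
$$\sum_{n\ge0}\frac{\min\{\varphi(\Lambda),\Lambda r(n)\}}{\sqrt{n+1}}\in L^2(\pi).\tag{1.3}$$
Condition (1.2) is the extreme case $\varphi(t)=t$. The conclusion always holds from almost every starting point. It holds from every starting point if the chain is weak Feller and $\Lambda$ is Lipschitz or bounded, without compactness or summability of $r$. Theorem 7 shows that (1.3) cannot be weakened for bounded functions, whatever the rate and the tail of $\Lambda$. It shows the same for unbounded functions when the rate is regular and $\Lambda$ is integrable.

For example, let $r(n)=(n+1)^{-\beta}$, $\Lambda\in L^p(\pi)$ and $g\in L^q(\pi)$, with $p\ge1$ and $q\ge2$. These data guarantee the CLT if and only if
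$$\beta>\frac12\qquad\text{and}\qquad\frac1p+\frac{2\beta-1}{q}\le\beta.\tag{1.4}$$

The norm in (1.3) stands outside the series, whereas the Maxwell–Woodroofe condition sums norms. Both that condition and the Dedecker–Rio condition can fail under (1.3), as Proposition 3 shows. We therefore prove a new criterion, Theorem 5, which contains the Maxwell–Woodroofe criterion.

**Remark 1** When the second inequality in (1.4) is strict, the almost everywhere CLT can also be deduced from the Maxwell–Woodroofe criterion by interpolation. When $\beta>1$, the Dedecker–Rio approach is available too. The new inequality is what gives the boundary for $1/2<\beta\le1$ and the exact condition for general rates. It also gives the passage to every starting point. We do not settle necessity for unbounded functions when the rate is irregular or $\Lambda$ is not integrable.

Section 2 collects the known results that we use. Section 3 proves the maximal inequality, the CLTs and their converse. Section 4 gives three applications.

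## 2. Preliminaries for Markov chains and their CLTs

### 2.1. On Markov chains and Wasserstein distance

Let $(\mathcal X,\psi)$ be a complete separable metric space, and let $Q$ be a Markov kernel on it with invariant probability $\pi$. We write $P_\mu$ and $E_\mu$ for the law and expectation of the chain $(X_k)_{k\ge0}$ with $X_0\sim\mu$, and $\mathcal F_k=\sigma(X_0,\dots,X_k)$. The norm of $L^2(\pi)$ is $\|\cdot\|$, and $L^2_0(\pi)$ is the subspace of centered functions. Put
$$V_nf=\sum_{k=0}^{n-1}Q^kf,\qquad S_n(f)=\sum_{k=0}^{n-1}f(X_k),\qquad S_n^*(f)=\max_{m\le n}|S_m(f)|.$$
The kernel is *weak Feller* if it preserves bounded continuous functions. We say that $f$ *satisfies the FCLT under $P_\mu$ with variance $\sigma^2$* if $(n^{-1/2}S_{\lfloor nt\rfloor}(f))_{0\le t\le1}$ converges in law in $D[0,1]$ to $\sigma$ times a standard Brownian motion. The value $\sigma=0$ is allowed.

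The distance $W_\psi(\mu,\pi)$ is the infimum of $E\psi(X,Y)$ over couplings $(X,Y)$ of $\mu$ and $\pi$. If it is finite and $f\in L^1(\pi)$ is Lipschitz, then $f\in L^1(\mu)$ and
$$|\mu(f)-\pi(f)|\le \operatorname{Lip}(f)\,W_\psi(\mu,\pi).\tag{2.1}$$

We call the chain *ergodic* if it is ergodic under $P_\pi$. This is the case when $\pi$ is the only invariant probability (Douc et al., 2018, Theorem 5.2.6), and hence when $Q^n(x,\cdot)\to\pi$ weakly for every $x$.

**Theorem 1** (Hopf; see Krengel (1985)) *If the chain is ergodic and $f\in L^1(\pi)$, then $V_nf/n\to\pi(f)$, both $\pi$-almost everywhere and in $L^1(\pi)$.*

For $\pi$-almost every $x$, a given $\pi$-null set is $P_x$-almost surely never visited. In statements about almost every starting point we therefore disregard null sets.

### 2.2. On martingale approximation and martingale inequalities

If $f=h-Qh$, then, subject to integrability,
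$$S_m(f)=\sum_{k=1}^m d_k+h(X_0)-h(X_m),\qquad d_k=h(X_k)-Qh(X_{k-1}),\tag{2.2}$$
and the $d_k$ are martingale differences (Gordin and Lifšic, 1978). For $h\in L^2(\pi)$ it follows that
$$\lim_n n^{-1}E_\pi S_n(h-Qh)^2=\|h\|^2-\|Qh\|^2.\tag{2.3}$$

**Theorem 2** (Cuny and Merlevède (2014)) *Suppose that the chain is ergodic, $g\in L_0^2(\pi)$ and*
$$\sum_{n\ge1}n^{-3/2}\|V_ng\|<\infty.\tag{2.4}$$
*Then for $\pi$-almost every $x$, $g$ satisfies the FCLT under $P_x$ with variance $\lim_n n^{-1}E_\pi S_n(g)^2$.*

Condition (2.4) is the Maxwell–Woodroofe condition. We use Theorem 2 only for $g=h-Qh$ with $h\in L^2(\pi)$, a case found already in Borodin and Ibragimov (1994). The next statement is a special case of Billingsley (1999, Theorem 3.2).

**Theorem 3** *Suppose that each $u_J$ satisfies the FCLT under $P_\mu$ with variance $\sigma_J^2$, that $\sigma_J\to\sigma$, and that $\lim_J\limsup_n n^{-1/2}E_\mu S_n^*(g-u_J)=0$. Then $g$ satisfies the FCLT under $P_\mu$ with variance $\sigma^2$.*

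**Theorem 4** (Burkholder, Davis and Gundy (1972)) *Let $\Phi:[0,\infty)\to[0,\infty)$ be convex, with $\Phi(0)=0$ and $\Phi(2z)\le8\Phi(z)$. There is an absolute constant $C_0$ such that every finite sequence of martingale differences satisfies*
$$E\Phi\Big(\Big|\sum_k d_k\Big|\Big)\le C_0\,E\Phi\Big(\Big(\sum_kd_k^2\Big)^{1/2}\Big).$$

The following lemma is standard. Similar arguments appear in Komorowski and Walczuk (2012) and Jin and Tan (2020).

**Lemma 1** *Suppose that $Q$ is weak Feller and $Q^n(x,\cdot)\to\pi$ weakly for every $x$. If $h$ is bounded and continuous, then $h-Qh$ satisfies the FCLT under every $P_x$, with variance (2.3).*

*Proof.* The differences in (2.2) are bounded. Their conditional variances are $c(X_{k-1})$, where $c=Q(h^2)-(Qh)^2$ is bounded and continuous. Put $\bar c=c-\pi(c)$. By the martingale FCLT (Billingsley, 1999, Theorem 18.2), or by Doob's inequality if $\pi(c)=0$, it suffices to show that $n^{-1}E_x|S_n(\bar c)|\to0$.

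For fixed $N$, the function $\bar c-V_N\bar c/N$ is the image of a bounded function under $I-Q$. By (2.2), its partial sums are $O(\sqrt n)$ in $L^2(P_x)$. Since $|V_N\bar c|$ is bounded and continuous, we obtain
$$\limsup_n n^{-1}E_x|S_n(\bar c)|\le\pi(|V_N\bar c|)/N.$$
The right side tends to $0$ as $N\to\infty$ by Theorem 1. $\square$

## 3. Main results

Section 3.1 proves a maximal inequality for an arbitrary initial law and deduces a projective criterion. Section 3.2 applies both to Wasserstein bounds, and Section 3.3 proves the converse.

### 3.1. A maximal inequality and a projective criterion

We decompose a function over dyadic time scales, as do McLeish (1975), Peligrad and Utev (2005) and, without stationarity, Merlevède, Peligrad and Utev (2019). The new step is to add the scales without using the triangle inequality in $L^2$. This is possible when larger values are attached to longer time scales, in the following sense.

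**Definition 1** A *profile* is an array $w(l,j)\ge0$, indexed by integers $l,j\ge0$, such that $\sum_jw(l,j)=1$ for every $l$, and $\sum_{j\ge J}w(l,j)$ is nondecreasing in $l$ for every $J$.

Applying the quantile functions of the rows to one uniform variable gives random integers
$$\zeta_0\le\zeta_1\le\cdots\qquad\text{with}\qquad P(\zeta_l=j)=w(l,j).\tag{3.1}$$

**Lemma 2** *Let $w$ be a profile and let $(a_k)_{k\in\mathbb Z}$ be nonnegative and finitely supported. Put $\alpha_{j,s}=2^{-j}\sum_{0\le i<2^j}a_{s-i}$. Then for every $t>0$,*
$$\sum_{l,j}w(l,j)\,4^l\,\#\{s\in\mathbb Z:\alpha_{j,s}>4^lt\}\le\frac4{3t}\sum_ka_k.$$

*Proof.* Let $m_j(\tau)=\sum_s\min(\alpha_{j,s},\tau)$, which is at most $\sum_ka_k$. Since $\alpha_{j+1,s}=(\alpha_{j,s}+\alpha_{j,s-2^j})/2$, concavity gives $m_{j+1}(\tau)\ge m_j(\tau)$. By (3.1), $\kappa_l(\tau)=\sum_jw(l,j)m_j(\tau)$ is therefore nondecreasing in $l$. Moreover,
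$$\tfrac34\tau\,\#\{s:\alpha_{j,s}>\tau\}\le m_j(\tau)-m_j(\tau/4).$$
Hence $3t/4$ times the sum in the lemma, restricted to $l\le L$, is at most
$$\sum_{l=0}^L\big[\kappa_l(4^lt)-\kappa_l(4^{l-1}t)\big]\le\kappa_0(t)+\sum_{l=1}^L\big[\kappa_l(4^lt)-\kappa_{l-1}(4^{l-1}t)\big]=\kappa_L(4^Lt)\le\sum_ka_k.\qquad\square$$

**Lemma 3** *Let $w$ be a profile and let $d_1,\dots,d_n$ be square-integrable martingale differences, with $d_k=0$ for all other $k\in\mathbb Z$. For constants $c_{j,i}\in[0,1]$ put*
$$Z_{j,s}=2^{-j/2}\sum_{0\le i<2^j}c_{j,i}\,d_{s-i}.$$
*Then, with $C_1=8C_0/3$,*
$$\sum_{s\in\mathbb Z}\sum_{l,j}w(l,j)\,2^l\,E\big(|Z_{j,s}|-2^l\big)_+\le C_1\sum_kEd_k^2.$$

*Proof.* The function $\Phi(z)=\int_0^z\min(y^2,1)\,dy$ satisfies the hypotheses of Theorem 4, and $\Phi(z)\ge(z-1)_+$. Define $\alpha_{j,s}$ as in Lemma 2 with $a_k=d_k^2$. The squared differences making up $Z_{j,s}$ sum to at most $\alpha_{j,s}$. Thus
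$$2^lE(|Z_{j,s}|-2^l)_+\le C_04^lE\Phi\big(2^{-l}\sqrt{\alpha_{j,s}}\big)=C_04^l\int_0^\infty\min(y^2,1)\,P(\alpha_{j,s}>4^ly^2)\,dy.$$
Multiply by $w(l,j)$, sum, and apply Lemma 2 pathwise with $t=y^2$. The result follows because $\int_0^\infty\min(1,y^{-2})\,dy=2$. $\square$

An *$N$-average* is a convex combination of the operators $I,Q,\dots,Q^N$. Given a profile $w$ and measurable *level functions* $L_j:\mathcal X\to\{-\infty,0,1,2,\dots\}$, define
$$e_j=2^{L_j-j/2}\,w(L_j,j),\qquad \mathcal E_j=4^{L_j}\,w(L_j,j),\tag{3.2}$$
both being $0$ where $L_j=-\infty$. Note that $2^je_j^2\le\mathcal E_j$.

**Proposition 1** *Let $J\ge0$, $n\ge2^J$ and $J'=\lfloor\log_2n\rfloor$. For $J\le j\le J'$, let $\Pi_j$ and $\Pi_j'$ be $2^j$-averages, and let $f_j$ be measurable with $|f_j|\le\Pi_j'e_j$. Put*
$$u=\sum_{j=J}^{J'-1}(I-\Pi_j)f_j+f_{J'},\qquad e=\sum_{j\ge J}e_j,\qquad\mathcal E=\sum_{j\ge J}\mathcal E_j.$$
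*There is an absolute constant $C_2$ such that, for every initial law $\mu$ and every measurable $D\subset\mathcal X$,*
$$E_\mu S_n^*(u)^2\le C_2\,E_\mu S_{3n}(\mathcal E),\tag{3.3}$$
$$E_\mu S_n^*(u)\le\big(C_2\,E_\mu S_{3n}(\mathcal E1_D)\big)^{1/2}+2E_\mu S_{3n}(e1_{D^c}).\tag{3.4}$$
*In each case $S_n^*(u)$ is almost surely well defined when the right side is finite.*

*Proof.* Write $E=E_\mu$ and $\Sigma=S_{3n}(\mathcal E)$. To prove (3.3), assume $E\Sigma<\infty$. Then $e_j(X_k)$ is square integrable for $k<3n$, and so is $f_j(X_s)$ for $s<2n$. Only these times occur below.

*The last term.* Jensen's inequality gives $f_{J'}^2\le2^{-J'}\Pi'_{J'}\mathcal E$. As $n<2^{J'+1}$, we get
$$ES_n^*(f_{J'})^2\le nES_n(f_{J'}^2)\le2E\Sigma.$$

For the other terms, write $\Pi_j=\sum_ip_{j,i}Q^i$ and $\Pi'_j=\sum_ip'_{j,i}Q^i$, and put $c_{j,i}=\sum_{i'>i}p_{j,i'}$. Then
$$u-f_{J'}=h-Qh,\qquad h=\sum_{j=J}^{J'-1}\ \sum_{0\le i<2^j}c_{j,i}Q^if_j.$$
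We bound the two parts of (2.2) separately.

*The martingale.* Let $v=\sum_{k=1}^nEd_k^2<\infty$, and define $Z_{j,s}$ as in Lemma 3. We have $Ed_k^2=E[d_kh(X_k)]$, and $Z_{j,s}$ is $\mathcal F_s$-measurable. The Markov property therefore gives
$$v=\sum_j\sum_{s=1}^{2n-1}2^{j/2}E[Z_{j,s}f_j(X_s)]\le\sum_j\sum_{s=1}^{2n-1}\sum_ip'_{j,i}\,E\big[|Z_{j,s}|\,2^{j/2}e_j(X_{s+i})\big].$$
Since $2^lz\le4^l+2^l(z-2^l)_+$, for all $y\in\mathcal X$ and $z\ge0$ we have
$$z\,2^{j/2}e_j(y)\le\mathcal E_j(y)+\sum_lw(l,j)2^l(z-2^l)_+.$$
Take $z=\theta|Z_{j,s}|$ with $\theta=1/(2C_1)$, and apply Lemma 3 to the differences $\theta d_k$. This yields $\theta v\le E\Sigma+C_1\theta^2v$, that is, $v\le4C_1E\Sigma$. By Doob's inequality, the maximum of the martingale in (2.2) has second moment at most $16C_1E\Sigma$.

*The boundary terms.* Let $N_{l,j}=\#\{0\le k<3n:L_j(X_k)=l\}$, so that $\Sigma=\sum_l\sum_{j\ge J}w(l,j)4^lN_{l,j}$. A window of $2^j$ consecutive times contains at most $\min(2^j,N_{l,j})$ of the times counted by $N_{l,j}$. Hence for $0\le m\le n$,
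$$|h(X_m)|\le E\Big[\sum_j\sum_{i'}p'_{j,i'}\sum_{0\le i<2^j}e_j(X_{m+i'+i})\,\Big|\,\mathcal F_m\Big]\le E[\Xi\mid\mathcal F_m],$$
where
$$\Xi=\sum_l\sum_{j\ge J}w(l,j)\min\Big(b_{l,j},\frac{4^lN_{l,j}}{b_{l,j}}\Big),\qquad b_{l,j}=2^{l+j/2}.$$
Let $\tau>0$. The terms with $b_{l,j}>\tau$ contribute at most $\Sigma/\tau$ to $\Xi$. The others contribute at most the mean of $\sum_lb_{l,\zeta_l}1\{b_{l,\zeta_l}\le\tau\}$, with $\zeta_l$ as in (3.1). This sum is at most $2\tau$, because $b_{l,\zeta_l}$ at least doubles when $l$ increases by one. Optimizing over $\tau$ gives $\Xi^2\le8\Sigma$. By Doob's inequality, $E\max_{m\le n}h(X_m)^2\le32E\Sigma$. This proves (3.3).

For (3.4), let $f_j'$ be $f_j$ truncated at $\pm\Pi_j'(e_j1_D)$, and let $f_j''=f_j-f_j'$. Then $|f''_j|\le\Pi'_j(e_j1_{D^c})$. Split $u=u'+u''$ accordingly. Inequality (3.3) applies to $u'$ once the level functions are set to $-\infty$ off $D$. For $u''$ use the triangle inequality in $L^1(P_\mu)$, noting that $\Pi_j'$ and $\Pi_j\Pi_j'$ are $2n$-averages. $\square$

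We can now state the criterion. Approximation by functions of the form $h-Qh$ is used as in Gordin and Peligrad (2011).

**Theorem 5** *Suppose that the chain is ergodic and $g\in L^2_0(\pi)$. Let $\Pi_j,\Pi'_j$ be $2^j$-averages, and put $g_0=g$ and $g_{j+1}=\Pi_jg_j$. Assume that for some profile and some level functions,*
$$|g_j|\le\Pi_j'e_j\quad\pi\text{-a.e. for every }j,\qquad\sum_{j\ge0}\pi(\mathcal E_j)<\infty.\tag{3.5}$$
*Then $\sigma^2(g)=\lim_nn^{-1}E_\pi S_n(g)^2$ exists, is finite, and equals $\lim_J\sigma^2(g-g_J)$. For $\pi$-almost every $x$, $g$ satisfies the FCLT under $P_x$ with variance $\sigma^2(g)$.*

*Proof.* The function $g-g_J=\sum_{j<J}(I-\Pi_j)g_j$ has the form $h-Qh$ with $h\in L^2(\pi)$. By Theorem 2 it satisfies the FCLT from almost every point, with variance $\sigma_J^2=\sigma^2(g-g_J)$.

Put $\delta_J=3C_2\sum_{j\ge J}\pi(\mathcal E_j)$, which tends to $0$. For $J'\ge J$ we have
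$$g_J=\sum_{j=J}^{J'-1}(I-\Pi_j)g_j+g_{J'}.\tag{3.6}$$
Thus (3.3) gives
$$\limsup_nn^{-1}E_\mu S_n^*(g_J)^2\le\delta_J\qquad\text{for every }J$$
when $\mu=\pi$. By Theorem 1, the same holds when $\mu$ is the point mass at $x$, for almost every $x$.

The case $\mu=\pi$ shows that the upper and lower limits of $(n^{-1}E_\pi S_n(g)^2)^{1/2}$ both lie within $\sqrt{\delta_J}$ of $\sigma_J$. They are therefore finite and equal, and $\sigma_J$ converges to their common value. Theorem 3 completes the proof. $\square$

**Remark 2** Condition (2.4) implies (3.5). Take $\Pi_j=(I+Q^{2^j})/2$ and $\Pi'_j=I$, so that $g_j=2^{-j}V_{2^j}g$, and put $v_j=2^{j/2}|g_j|$. Averaging $\|V_Ng\|\le\|V_ng\|+\|V_{N-n}g\|$ over $N/4\le n\le3N/4$ shows that (2.4) gives $\sum_j\|v_j\|<\infty$. Let $w(l,j)=w_j$ be proportional to $\|v_j\|+2^{-j}$, and let $L_j$ be the least $l\ge0$ with $2^lw_j\ge v_j$. Then $|g_j|\le e_j$ and $\mathcal E_j\le w_j+4v_j^2/w_j$, which gives (3.5). So the Maxwell–Woodroofe condition needs only profiles that do not depend on $l$.

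### 3.2. CLTs based on convergence rates in Wasserstein distance

A *rate* is a nonincreasing sequence of positive numbers $(r(n))_{n\ge0}$ with $r(0)=1$. A *gauge* is a nondecreasing function $\varphi:[1,\infty)\to[1,\infty)$ such that $\varphi(1)=1$ and $\varphi(t)/t$ is nonincreasing. The basic examples are $\varphi(t)=t^a$ with $0\le a\le1$. Define
$$\varepsilon_n(t)=\min\{\varphi(t),t\,r(n)\},\qquad G(t)=\sum_{n\ge0}\frac{\varepsilon_n(t)}{\sqrt{n+1}}.\tag{3.7}$$
Then $G\ge\varepsilon_0=\varphi$, $G$ is nondecreasing, and $G(t)/t$ is nonincreasing. Consequently, either $G\equiv\infty$, or $G(1)=\sum_nr(n)/\sqrt{n+1}$ is finite and $G$ is Lipschitz with constant $G(1)$. Our assumptions are as follows.

$B_1$. There are a rate $r$, a measurable $\Lambda:\mathcal X\to[1,\infty)$ and a constant $C$ such that $W_\psi(Q^n(x,\cdot),\pi)\le C\Lambda(x)r(n)$ for all $x\in\mathcal X$ and $n\ge1$.

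$B_2$. For the gauge $\varphi$, the function $\Gamma=G(\Lambda)$ belongs to $L^2(\pi)$.

Together they imply that $r(n)\to0$. Hence $Q^n(x,\cdot)\to\pi$ weakly for every $x$, and the chain is ergodic. Let $\mathcal G_\varphi$ be the space of Lipschitz functions $g$ such that $|g|/\varphi(\Lambda)$ is bounded and $\pi(g)=0$. Under $B_2$ it is contained in $L^2_0(\pi)$.

**Lemma 4** *Assume $B_1$ and $B_2$, and let $g\in\mathcal G_\varphi$. There are a profile $w$, a measurable $L:\mathcal X\to\{0,1,\dots\}$ with $2^L\le4\Gamma$, and a constant $C_g>0$ such that, with $L_j=L$ in (3.2),*
$$|Q^{2^j-1}g|\le C_g\,\tfrac12\big(I+Q^{2^j-1}\big)e_j\qquad\text{on all of }\mathcal X,\text{ for every }j\ge0.$$

*Proof.* By (2.1), after scaling $g$ we may assume that $|g|\le\varphi(\Lambda)$ and $|Q^ng|\le\Lambda r(n)$ for all $n\ge0$. We claim that
$$|Q^ng|\le\varepsilon_n(\Lambda)+Q^n[\varepsilon_n(\Lambda)].\tag{3.8}$$
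This is clear at a point $x$ with $\Lambda(x)r(n)\le\varphi(\Lambda(x))$. At any other point $x$, we have $\varepsilon_n(t)=\varphi(t)$ for all $t\ge\Lambda(x)$. Hence $|g(y)|\le\varepsilon_n(\Lambda(x))+\varepsilon_n(\Lambda(y))$ for every $y$, and integration against $Q^n(x,dy)$ gives (3.8).

Put $a_j(t)=2^{j/2}\varepsilon_{2^j-1}(t)$ and $\tilde G=\sum_ja_j$. For $j\ge1$, the terms of (3.7) with $2^{j-1}\le n<2^j$ add up to at least $a_j(t)/2$. Thus $1\le\tilde G\le2G$. Like $G$, the function $\tilde G$ is nondecreasing and Lipschitz. It is unbounded, because $a_j(t)\ge2^{j/2}$ for large $t$. Choose $1=t_0<t_1<\cdots$ with $\tilde G(t_l)=2^l\tilde G(1)$, and set
$$w(l,j)=a_j(t_l)/\tilde G(t_l).$$

To see that $w$ is a profile, let $y=\varphi(t_{l+1})/t_{l+1}$ and $y'=\varphi(t_l)/t_l$, so that $y\le y'$. Up to a factor independent of $j$, the ratio $w(l+1,j)/w(l,j)$ equals $\min(y,\rho)/\min(y',\rho)$ at $\rho=r(2^j-1)$. This is nonincreasing in $\rho$, hence nondecreasing in $j$. So the differences $w(l+1,j)-w(l,j)$, which sum to zero, are first nonpositive and then nonnegative. Their tail sums are therefore nonnegative.

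Let $L(x)$ be the least $l$ with $\Lambda(x)\le t_l$. Then $2^L\le2\tilde G(\Lambda)/\tilde G(1)\le4\Gamma$, and
$$\varepsilon_{2^j-1}(\Lambda)\le2^{-j/2}a_j(t_L)=\tilde G(1)\,e_j.$$
The lemma now follows from (3.8). $\square$

**Theorem 6** *Assume $B_1$ and $B_2$, and let $g\in\mathcal G_\varphi$. Then $\sigma^2(g)=\lim_nn^{-1}E_\pi S_n(g)^2$ exists and is finite, and $g$ satisfies the FCLT with variance $\sigma^2(g)$ in each of the following cases:*

*(a) under $P_x$ for $\pi$-almost every $x$;*

*(b) under $P_x$, if $Q$ is weak Feller and $(\Gamma(X_k)^2)_{k\ge0}$ is uniformly integrable under $P_x$;*

*(c) under $P_\mu$ for every initial law $\mu$, if $Q$ is weak Feller and $\Gamma$ is dominated by a Lipschitz function in $L^2(\pi)$. The domination is automatic when $\Lambda$ is Lipschitz or bounded.*

*Proof.* Take $w$ and $L$ from Lemma 4, scale $g$ so that $C_g=1$, and write $F=2^L$. Let $\Pi_j=Q^{2^j}$ and $\Pi'_j=(I+Q^{2^j-1})/2$. Then $g_j=Q^{2^j-1}g$, and everywhere on $\mathcal X$,
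$$|g_j|\le\Pi'_je_j,\qquad |g|\le\sum_je_j\le F,\qquad\sum_j\mathcal E_j=F^2\le16\Gamma^2.$$
Theorem 5 gives the existence of $\sigma^2(g)$ and part (a). For (b) and (c), fix a starting point $x$; a general initial law in (c) follows by integration.

*Step 1: a Lindeberg condition.* Let $\chi_n(t)=t\min(t,\sqrt n)$ for $t\ge0$, and put
$$\delta(K)=\limsup_nn^{-1}E_xS_{3n}\big(\chi_n(F)1\{F>K\}\big).$$
We claim that $\delta(K)\to0$ as $K\to\infty$. In case (b) this is immediate from $F\le4\Gamma$.

In case (c), choose a Lipschitz $H\in L^2(\pi)$ with $F\le H$, and let $\eta=\chi_n((2H-K)_+)$. Then
$$\chi_n(F)1\{F>K\}\le\eta\le(2H-K)_+^2,\qquad\operatorname{Lip}(\eta)\le4\sqrt n\operatorname{Lip}(H).$$
By (2.1) and $B_1$,
$$\frac1nE_xS_{3n}(\eta)\le\frac{4H(x)^2}n+3\pi\big((2H-K)_+^2\big)+\frac{4C\operatorname{Lip}(H)\Lambda(x)}{\sqrt n}\sum_{k<3n}r(k).$$
Since $G(1)<\infty$, the last term tends to $0$ by Kronecker's lemma. Hence $\delta(K)\le3\pi((2H-K)_+^2)$, which proves the claim.

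*Step 2: removing long time scales.* Apply (3.4) to (3.6) with $D=\{F\le\sqrt n\}$, and let $K=2^l$. On $\{F\le K\}$, Definition 1 gives $\sum_{j\ge J}\mathcal E_j\le K^2\sum_{j\ge J}w(l,j)$. Also $\chi_n(F)=F^2$ on $D$ and $\chi_n(F)=\sqrt nF$ off $D$. Therefore
$$\limsup_n\frac{E_xS_n^*(g_J)}{\sqrt n}\le C_2^{1/2}\Big(3K^2\sum_{j\ge J}w(l,j)+\delta(K)\Big)^{1/2}+2\delta(K).$$
Letting $J\to\infty$ and then $l\to\infty$ shows that
$$\lim_J\limsup_nn^{-1/2}E_xS_n^*(g_J)=0.\tag{3.9}$$

*Step 3: removing large values.* Fix $J\ge1$ and put $N=2^J-1$, so that $g-g_J=(I-Q^N)g$. Let $g^K$ be $g$ truncated at $\pm K$. Then $|g-g^K|\le F1\{F>K\}$.

Apply (3.4) again, for $n\ge2^{J+1}$ and with the same $D$. This time use the profile $1\{j=J\}$, and level functions equal to $L$ on $\{F>K\}$ and to $-\infty$ elsewhere. Take $\Pi_J=Q^N$, $\Pi'_J=I$, $f_J=2^{-J/2}(g-g^K)$, and $f_j=0$ for $j>J$. We obtain
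$$\limsup_n\frac{E_xS_n^*\big((I-Q^N)(g-g^K)\big)}{\sqrt n}\le2^{J/2}\Big(\sqrt{C_2\delta(K)}+2\delta(K)\Big),$$
which tends to $0$ as $K\to\infty$.

Now $(I-Q^N)g^K=(I-Q)V_Ng^K$, and $V_Ng^K$ is bounded and continuous. By Lemma 1, $(I-Q^N)g^K$ satisfies the FCLT under $P_x$. Its variance tends to $\sigma^2(g-g_J)$ by (2.3), since $g^K\to g$ in $L^2(\pi)$. Theorem 3 gives the FCLT under $P_x$ for $g-g_J$.

Finally, $\sigma^2(g-g_J)\to\sigma^2(g)$ by Theorem 5. Together with (3.9), a second application of Theorem 3 gives the FCLT for $g$. $\square$

**Remark 3** For $\varphi(t)=t$ we have $G(t)=tG(1)$, so $B_2$ is exactly (1.2). Any Lipschitz $g\in L_0^2(\pi)$ is then covered, after replacing $\Lambda$ by $\max(\Lambda,|g|)$. Thus Theorem 6(a) contains Theorem 3 of Jin (revised version) for nonincreasing rates. That theorem is proved by checking (2.4), so for arbitrary rates it is contained in Theorem 5.

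For most rates met in practice, $B_2$ has a simpler form. Call a rate *regular* if, for some constant $C_r$,
$$\sum_{n\ge m}\frac{r(n)}{\sqrt{n+1}}\le C_r\sqrt m\,r(m)\qquad\text{for all }m\ge1.$$
Geometric and stretched exponential rates are regular, and so is $(n+1)^{-\beta}$ for $\beta>1/2$. Put
$$T(t)=\#\{n\ge0:t\,r(n)\ge\varphi(t)\}.$$

**Proposition 2** *If $r$ is regular, then $\varphi\sqrt T\le G\le(2+C_r)\varphi\sqrt T$. In particular, $B_2$ is equivalent to $\pi(\varphi(\Lambda)^2T(\Lambda))<\infty$.*

*Proof.* Fix $t$ and write $T=T(t)$, so that $1\le T<\infty$. The terms of (3.7) with $n<T$ have a sum between $\varphi(t)\sqrt T$ and $2\varphi(t)\sqrt T$. The remaining terms add up to at most $C_r\sqrt T\,t\,r(T)\le C_r\sqrt T\varphi(t)$. $\square$

### 3.3. Necessity of the moment condition

**Theorem 7** *Let $r$ be a rate, $\varphi$ a gauge, and $\nu$ a probability on $[1,\infty)$ with $\int G^2d\nu=\infty$. Suppose that either*

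*(i) $\varphi\equiv1$, or*

*(ii) $r$ is regular and $\int t\,\nu(dt)<\infty$.*

*Then there is a chain satisfying $B_1$ with rate $r$ and with $\pi(\Lambda>t)\le\nu((t,\infty))$ for all $t$, and there is a centered Lipschitz function $g$ with $|g|\le\varphi(\Lambda)$, such that $S_n(g)/\sqrt n$ is not tight under $P_\pi$. In particular, the conclusion of Theorem 6(a) fails.*

Throughout this subsection let $p_l=\frac12\nu([2^l,2^{l+1}))$ for $l\ge0$. Since $G(2t)\le2G(t)$,
$$\sum_lp_l=\tfrac12,\qquad\sum_{l:\,p_l>0}p_lG(2^l)^2=\infty.\tag{3.10}$$
The required tail bound holds if $\Lambda$ takes values in $\{1,2,4,\dots\}$ and $\pi(\Lambda=2^l)\le2p_l$ for all $l\ge1$.

Case (i) is built from finite chains. A *register of length $M$* has states $(\xi_i,\eta_i)_{0\le i<M}\in(\{-1,1\}^2)^M$. At each step it shifts every entry up one index, discards the last, and puts a fresh uniform pair at index $0$. Its invariant law is uniform, and is reached exactly after $M$ steps. Denote its kernel by $R$.

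**Lemma 5** *In case (i), for all $K$ and $l_0\ge1$ there are a register and functions $f,\lambda$ on it with the following properties.*

1. *$f$ is centered, $|f|\le1$ and $\sigma^2(f)\ge K$.*
2. *$|R^nf|\le\lambda\,r(n)$ for all $n\ge1$.*
3. *$\lambda$ takes values in $\{1\}\cup\{2^l:l\ge l_0\}$, and $\{\lambda=2^l\}$ has uniform measure at most $2p_l$ for each $l\ge1$.*

*Proof.* Let $s_N=\operatorname{sgn}(\xi_0+\dots+\xi_{N-1})$, with $\operatorname{sgn}0=0$. Fix $N_0\le M$ and $t\ge1$. Put $b_N=\varepsilon_{N-1}(t)-\varepsilon_N(t)$ for $1\le N<N_0$ and $b_{N_0}=\varepsilon_{N_0-1}(t)$, and define
$$f_t=\sum_{N=1}^{N_0}b_Ns_N.$$
By symmetry, $R^ns_N=0$ for $N\le n$. Hence $|f_t|\le1$ and $|R^nf_t|\le t\,r(n)1\{n<N_0\}$.

In the stationary register, $S_n(\xi_0)$ is a sum of $n$ independent signs, and
$$\lim_n\frac1nE[S_n(f_t)S_n(\xi_0)]=\sum_Nb_NE|\xi_0+\dots+\xi_{N-1}|\ge\sum_Nb_N\sqrt{N/3}$$
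by Khinchin's inequality. Moreover, $\sum_Nb_N\sqrt N=\sum_{n<N_0}\varepsilon_n(t)(\sqrt{n+1}-\sqrt n)$. By the Cauchy–Schwarz inequality,
$$\sigma^2(f_t)\ge\frac1{12}\Big(\sum_{n<N_0}\frac{\varepsilon_n(t)}{\sqrt{n+1}}\Big)^2.\tag{3.11}$$
If $G(1)=\infty$, take $f=f_1$ and $\lambda\equiv1$, with $N_0$ large.

Suppose instead that $G(1)<\infty$. By (3.10) and (3.11), we can fix $N_0$ and a finite set $\mathcal L$ of indices $l\ge l_0$ with $p_l>0$ such that $\sum_{l\in\mathcal L}p_l\sigma^2(f_{2^l})>K$. This sum does not depend on $M$. Choose disjoint intervals $\Delta_l$, $l\in\mathcal L$, with standard Gaussian measures $p_l$. Put
$$Y=M^{-1/2}(\eta_0+\dots+\eta_{M-1}),\qquad f=\sum_{l\in\mathcal L}1\{Y\in\Delta_l\}f_{2^l}.$$
Let $\lambda$ be the largest $2^l$ with $l\in\mathcal L$ and $\operatorname{dist}(Y,\Delta_l)\le2N_0/\sqrt M$, and let $\lambda=1$ if there is none.

One step changes $Y$ by at most $2/\sqrt M$, and the $\xi$'s evolve independently of the $\eta$'s. Therefore $R^nf=0$ for $n\ge N_0$, and $|R^nf|\le\lambda r(n)$ for $n<N_0$. This is property 2. Property 3 holds for large $M$, since $Y$ is asymptotically standard normal.

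Clearly $f$ is centered and $|f|\le1$. Its covariances vanish at lags $k\ge N_0$. If $Y_k$ is the value of $Y$ at time $k$, then for fixed $k$ we have $P(Y_0\in\Delta_l,Y_k\in\Delta_{l'})\to p_l1\{l=l'\}$ as $M\to\infty$. Thus $\sigma^2(f)\to\sum_{l\in\mathcal L}p_l\sigma^2(f_{2^l})$, and property 1 holds for large $M$. $\square$

*Proof of Theorem 7(i).* For each $m\ge1$, use Lemma 5 to choose a register with length $M_m$, kernel $R_m$ and functions $f^{(m)},\lambda_m$, such that $\sigma^2(f^{(m)})\ge16^m$. By increasing $l_0$ at each stage, arrange that no value other than $1$ is taken by two different $\lambda_m$. Run the registers independently, write $\omega=(\omega_m)_{m\ge1}$ for their joint state, and put
$$f(\omega)=\sum_m2^{-m}f^{(m)}(\omega_m),\qquad\Lambda=\sup_m\lambda_m(\omega_m).$$

The state of our chain is $(\omega,y)$ with $y\in\{-1,1\}$. A step first updates $\omega$ and then draws a new $y$ with mean $f(\omega)$. Under the invariant law $\pi$, $\omega$ is uniform and $y$ has conditional mean $f(\omega)$. By the Borel–Cantelli lemma $\Lambda$ is $\pi$-almost surely finite, and $\pi(\Lambda=2^l)\le2p_l$ for $l\ge1$. The metric
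$$\psi\big((\omega,y),(\omega',y')\big)=\max\Big\{1\{y\ne y'\},\ \sup_m2^{-m}r(M_m)1\{\omega_m\ne\omega'_m\}\Big\}$$
makes the state space compact. The function $g(\omega,y)=y$ is centered and Lipschitz.

Fix a state $x=(\omega,y)$ and $n\ge1$. The registers with $M_m\le n$ have the same joint law under $Q^n(x,\cdot)$ and under $\pi$. Given these registers, the conditional means of the last coordinate under the two laws differ by
$$\Big|\sum_{m:\,M_m>n}2^{-m}R_m^nf^{(m)}(\omega_m)\Big|\le\Lambda(x)r(n).$$
We can thus couple the two laws so that these registers agree and the last coordinates differ with probability at most $\Lambda(x)r(n)/2$. The other registers contribute at most $r(n)/2$ to the distance. Hence $W_\psi(Q^n(x,\cdot),\pi)\le\Lambda(x)r(n)$.

To make $\Lambda$ finite everywhere, let $D_0=\{\Lambda<\infty\}$ and $D_{k+1}=\{x\in D_k:Q(x,D_k)=1\}$. The set $\bigcap_kD_k$ is absorbing and has full measure. Outside it, redefine $Q(x,\cdot)=\pi$ and $\Lambda(x)=1$. Then $B_1$ holds and the stationary chain is unchanged.

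For each $m$, $S_n(f)/\sqrt n$ is the sum of $2^{-m}S_n(f^{(m)})/\sqrt n$ and an independent variable. The first term is a normalized sum of a bounded $M_m$-dependent sequence. It is asymptotically normal with standard deviation at least $2^m$. Consequently $\limsup_nP_\pi(|S_n(f)|\le K\sqrt n)\le K2^{-m}$ for all $K$ and $m$, so $|S_n(f)|/\sqrt n\to\infty$ in probability. Given the registers, the summands of $S_n(g-f)$ are independent and centered, so $E_\pi S_n(g-f)^2\le n$. Thus $S_n(g)/\sqrt n$ is not tight. $\square$

The second construction adapts the renewal examples of Davydov (1973) and Doukhan, Massart and Rio (1994).

*Proof of Theorem 7(ii).* Write $\varphi_l=\varphi(2^l)$ and $T_l=T(2^l)$. By the hypotheses, (3.10) and Proposition 2,
$$\sum_l2^lp_l<\infty,\qquad\sum_lp_l\varphi_l^2T_l=\infty.$$
Let $\mathcal X$ be the countable set of finitely supported integer sequences $x=(x_l)_{l\ge0}$ with $|x_l|\le T_l$. Give it the metric $\psi(x,y)=\sum_l\varphi_l1\{x_l\ne y_l\}$.

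At each step, independently for each $l$, coordinate $l$ is *reset* with probability $p_l/T_l$. It then takes the value $\pm T_l$ with a fair sign. Otherwise it moves one unit towards $0$, or stays at $0$. Running the resets over all times in $\mathbb Z$ gives a stationary chain, since coordinate $l$ is determined by the last $T_l$ steps and is nonzero with probability at most $p_l$. Let $\pi$ be its marginal law.

For $x\ne0$, let $\ell=\ell(x)$ be the largest index with $x_\ell\ne0$, and put
$$\Lambda(x)=2^{\ell},\qquad g(x)=\varphi_{\ell}\operatorname{sgn}(x_{\ell}).$$
Set $\Lambda(0)=1$ and $g(0)=0$. Then $\pi(\Lambda=2^l)\le p_l$ for $l\ge1$, $|g|\le\varphi(\Lambda)$ and $\pi(g)=0$. If $g(x)\ne g(y)$, then $x$ and $y$ differ at the largest index where either is nonzero. Hence $\operatorname{Lip}(g)\le2$.

Drive a chain started at $x$ and a chain started from $\pi$ with the same resets. They can differ in coordinate $l$ at time $n$ only if that coordinate was initially nonzero in one of them and $n<T_l$. The latter means that $\varphi_l\le2^lr(n)$. Thus
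$$W_\psi(Q^n(x,\cdot),\pi)\le r(n)\sum_l2^l\big(1\{x_l\ne0\}+p_l\big)\le\Big(2+\sum_l2^lp_l\Big)\Lambda(x)r(n),$$
which is $B_1$.

Say that a reset of coordinate $l$ at time $k$ is *visible* at time $m\in[k,k+T_l)$ if coordinate $l$ is not reset during $(k,m]$ and all higher coordinates vanish at time $m$. Given the reset, this has probability at least $1-\sum_{l'\ge l}p_{l'}\ge1/2$. Let $\tau_{k,l}$ be the number of times at which it is visible, with $\tau_{k,l}=0$ if there is no such reset. Jensen's inequality gives $E\tau_{k,l}^2\ge p_lT_l/4$.

Conditionally on all reset times, $S_n(g)$ is a weighted sum of independent fair signs. Its conditional variance $U_n$ satisfies
$$U_n\ge\sum_l\varphi_l^2\sum_{0\le k\le n-T_l}\tau_{k,l}^2.$$
By Birkhoff's theorem and Fatou's lemma, $\liminf_nU_n/n\ge\sum_lp_l\varphi_l^2T_l/4=\infty$ almost surely. The conditional fourth moment of $S_n(g)$ is at most $3U_n^2$, so the Paley–Zygmund inequality gives $P_\pi(S_n(g)^2\ge U_n/2)\ge1/12$. Hence $S_n(g)/\sqrt n$ is not tight. $\square$

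## 4. Applications

### 4.1. CLT under polynomial rates

In the following statement, $q=\infty$ means that $g$ is bounded.

**Corollary 1** *Let $\beta>0$, $2\le q\le\infty$ and $0<p<\infty$, with $p\ge1$ if $q<\infty$. The following are equivalent.*

1. *For every chain satisfying $B_1$ with $r(n)=(n+1)^{-\beta}$ and $\Lambda\in L^p(\pi)$, every centered Lipschitz $g\in L^q(\pi)$ satisfies the FCLT from $\pi$-almost every starting point.*
2. *$\beta>1/2$ and $1/p+(2\beta-1)/q\le\beta$.*

*Proof.* If $\beta\le1/2$, then $G\equiv\infty$, and statement 1 fails by Theorem 7(i) with $\nu$ the point mass at $1$. Let $\beta>1/2$. Statement 2 holds whenever $p\ge2$, so it suffices to treat $p\le2$.

The function $\varphi(t)=t^{p/q}$ is then a gauge, and $T(t)=\lfloor t^{(1-p/q)/\beta}\rfloor$. By Proposition 2, $G(t)^2$ is comparable to $t^\kappa$, where
$$\kappa=\frac p\beta\Big(\frac1p+\frac{2\beta-1}q\Big).$$
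Statement 2 says that $\kappa\le p$. If it holds, apply Theorem 6(a), first replacing $\Lambda$ by $\max(\Lambda,|g|^{q/p})$ when $q<\infty$. If it fails, apply Theorem 7 to a law $\nu$ with finite $p$-th moment and infinite $\kappa$-th moment. $\square$

For bounded functions and $\beta>1/2$, the second moment in (1.2) can thus be lowered to a moment of order $1/\beta$, and no further.

The Dedecker–Rio condition asks that $gV_ng$ converge in $L^1(\pi)$. We now check that neither it nor (2.4) follows from our hypotheses. With Remark 2, this shows that (3.5) is strictly weaker than (2.4).

**Proposition 3** *Let $1/2<\beta<1$, $r(n)=(n+1)^{-\beta}$ and $\varphi\equiv1$. There are a chain satisfying $B_1$ and $B_2$ and a function $g\in\mathcal G_\varphi$ for which (2.4) fails and $\pi(|gV_ng|)\to\infty$.*

*Proof.* First take the chain constructed for Theorem 7(ii), with $T_l=\lfloor2^{l/\beta}\rfloor$, but now with $p_l=1/(4T_l(l+1)^2)$. Call its function $g'$. We still have $\sum_lp_l\le1/2$ and $\sum_l2^lp_l<\infty$, so $B_1$ and the visibility bound remain valid. Condition $B_2$ holds because $\sum_lp_lT_l<\infty$.

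The function $V_ng'(x)$ is a linear combination of the signs of the coordinates of $x$, with coefficients depending only on their absolute values. If $\ell(x)=l$ and $n\ge T_l$, the coefficient of $\operatorname{sgn}(x_l)$ is an expected number of visible times, and is at least $|x_l|/2$. Under $\pi$, the nonzero signs are independent and fair given the absolute values. Also $\pi(\ell=l,|x_l|=k)\ge p_l/(2T_l)$ for $1\le k\le T_l$. Hence
$$\|V_ng'\|^2\ge p_lT_l^2/24\qquad\text{for }n\ge T_l.$$
It follows that $\|V_ng'\|\ge c\sqrt n/\log n$ for some $c>0$ and all $n\ge2$.

Next take the chain on sequences $(\xi_i)_{i\ge0}$ of signs that prepends a fresh fair sign at each step. Let two sequences be at distance $r(k)$ if they first differ at index $k$. Then $B_1$ holds with $\Lambda\equiv1$. With $s_N$ as in Lemma 5, the function
$$f=2\xi_0+\sum_{N\ge1}\big(r(N-1)-r(N)\big)s_N$$
is bounded, centered and Lipschitz, and $|f|\ge1$.

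By Harris's inequality for increasing functions of independent signs, $\pi(s_nQ^ks_N)\ge0$ for all $k$ and $N$. If $k<n$ and $2n<N\le4n$, this quantity equals $E[\operatorname{sgn}(U)\operatorname{sgn}(U+U')]$, where $U$ and $U'$ are independent sums of $n$ and $N-n$ signs. By symmetry it is at least $P(|U'|<|U|)$, which exceeds a constant $c'>0$ for large $n$. Therefore
$$\pi(s_nV_nf)\ge c'n\big(r(2n)-r(4n)\big)\to\infty.$$

Finally take the product of the two chains, with the sum of the metrics, and let $g=g'+2f$. Conditions $B_1$ and $B_2$ hold. Independence gives $\|V_ng\|\ge\|V_ng'\|$, so (2.4) fails. Since $|g|\ge1$, we also have $\pi(|gV_ng|)\ge\pi(s_nV_ng)=2\pi(s_nV_nf)\to\infty$. $\square$

### 4.2. CLT for contractive chains

We return to the setting of Jin and Tan (2020). The smallest constant $c_n$ with $W_\psi(Q^n(x,\cdot),Q^n(y,\cdot))\le c_n\psi(x,y)$ for all $x,y$ is submultiplicative in $n$. Their rate assumption makes every $c_n$ finite and forces $\inf_nc_n=0$. It is therefore equivalent to
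$$W_\psi(Q^n(x,\cdot),Q^n(y,\cdot))\le C\rho^n\psi(x,y)\qquad\text{for some }C\text{ and }\rho\in(0,1).\tag{4.1}$$

**Corollary 2** *Assume (4.1), put $\Lambda=1+\psi(x_0,\cdot)$ for some $x_0$, and suppose that $\pi(\Lambda)<\infty$. Let $\varphi$ be a gauge with*
$$\int\varphi(\Lambda)^2\Big(1+\log\frac{\Lambda}{\varphi(\Lambda)}\Big)d\pi<\infty.\tag{4.2}$$
*Then every $g\in\mathcal G_\varphi$ satisfies the FCLT from every initial law.*

*Proof.* By (4.1), $Q$ is weak Feller. Integrating (4.1) against $\pi(dy)$ gives $B_1$ with $r(n)=\rho^n$. Here $T(t)=1+\lfloor\log(t/\varphi(t))/\log(1/\rho)\rfloor$, so (4.2) is equivalent to $B_2$ by Proposition 2. Since $\Lambda$ is Lipschitz, Theorem 6(c) applies. $\square$

For $\varphi(t)=t$, condition (4.2) is the second moment assumption of Jin and Tan, and $\mathcal G_\varphi$ consists of all centered Lipschitz functions. This case contains their Theorems 9 and 10, in functional form, from every initial law and without compactness.

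### 4.3. CLT for a nonlinear autoregression

Consider the chain on $\mathbb R$ given by
$$X_{n+1}=aX_n+(1-a)b(X_n)+Z_{n+1},$$
where $0<a<1$, $b$ is bounded and continuous, and the $Z_n$ are i.i.d. and centered. Suppose that $B_1$ holds for the Euclidean metric with $\Lambda(x)=1+x^2$ and a geometric rate. Jin (revised version, Section 4.1) obtains this bound from a drift and contraction condition. He deduces the CLT for Lipschitz functions from almost every starting point when $E|Z_1|^p<\infty$ for some $p>4$.

Theorem 6 gives the FCLT from every starting point as soon as $E[Z_1^2\log(2+|Z_1|)]<\infty$. To see this, take $\varphi(t)=\sqrt t$, so that $\mathcal G_\varphi$ contains every centered Lipschitz function. By Proposition 2, $\Gamma(x)^2$ is at most a constant times $(1+x^2)\log(2+|x|)$. Under $P_x$, every $|X_n|$ is stochastically dominated by
$$Y=|x|+\sup|b|+\sum_{k\ge0}a^k|Z_{k+1}|.$$
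By weak convergence, the same domination holds for the invariant law. Jensen's inequality for the convex function $t^2\log(2+t)$ gives $E[Y^2\log(2+Y)]<\infty$. This proves both $B_2$ and the uniform integrability of $\Gamma(X_n)^2$ under $P_x$. The kernel is weak Feller because $b$ is continuous, so Theorem 6(b) applies at every $x$.
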